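\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath, amssymb, mathtools}

\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ord}{ord}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbK}{\mathbb{K}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\bbm}{\begin{bmatrix}}
\newcommand{\ebm}{\end{bmatrix}}
\newcommand{\inv}{^{-1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\sys}{\Sigma}
\renewcommand{\Re}{\operatorname{Re}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
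\newtheorem{remark}{Remark}

\title{\LARGE \bfseries Limits of continuous physical realization for\\ passive reciprocal time-and-space-invariant systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Shali and Sepulchre construct physical realizations of passive reciprocal linear time-and-space-invariant systems, assuming that a storage can be chosen continuously in the spatial frequency. We determine when a physical realization with continuous Fourier symbols is guaranteed without this assumption. We consider systems with a polynomial state symbol and constant input and output matrices that are minimal at every frequency. In one space dimension, no additional states are needed. In two dimensions, $O(mn)$ states suffice for a system with $n$ states and $m$ ports, and a family of examples needs $\Omega(n\log m)$. In three dimensions, we give a well-posed partial differential equation with four states and two ports for which no finite number of states suffices. None of the numbers three, four and two can be lowered.
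\end{abstract}

\section{Introduction}

Networks of resistors, capacitors, inductors and transformers are passive and reciprocal. Classical realization theory provides a converse: a minimal linear time-invariant (LTI) system with these two properties has coordinates in which the energy is a sum of squares and each state is of either capacitive or inductive type \cite{willems1972}. This physical structure costs no additional states.

A linear time-and-space-invariant (LTSI) system is a family of LTI systems indexed by a spatial frequency $\omega\in\bbR^s$ \cite{bamieh2002}. Shali and Sepulchre \cite{shali2025} study such systems under the standing assumption that their Fourier symbols are continuous. This allows differential operators, convolutions with finite measures, and their sums and products. For systems that are passive, reciprocal and minimal at every frequency, \cite[Theorem~3]{shali2025} gives a well-posed physical realization, provided that a compatible storage can be chosen continuously in $\omega$ and a boundedness condition holds. The authors note that this continuity is not guaranteed.

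This paper asks how much of the conclusion survives without it. Showing that a continuous storage can fail to exist does not answer the question, because additional states might repair the discontinuity. We therefore allow realizations of every finite order and ask only that their symbols be continuous. For systems as above with $n$ states, $m$ ports, a polynomial state symbol, and constant input and output matrices, we prove the following.
\begin{itemize}
\item If $s\geq3$, $m\geq2$ and $n\geq4$, there may be no such realization of any order (Theorem~\ref{thm:three} and Corollary~\ref{cor:all}).
\item If $s=2$, there is always one of order at most $(24m+8)n$. If $s=1$, $m=1$ or $n\leq3$, there is one of order $n$ (Theorem~\ref{thm:upper}).
\item If $s=2$, order $\Omega(n\log m)$ can be necessary, so no fixed multiple of $n$ suffices (Theorem~\ref{thm:lower}).
\end{itemize}

Earlier work on regularity in parameters treats Riccati equations \cite{ran1988} and symmetrizers of hyperbolic systems \cite{metivier2014}. There, the state space is fixed. Pillai and Willems \cite{pillai2002} use rational sums of squares to construct storage functions for partial differential equations in terms of hidden variables. We use the same idea as a first step. It gives a storage with possible singularities, and our results concern whether, and at what cost, these can be removed. Lower bounds on the order of nonminimal physical realizations are also known for transformerless networks \cite{hughes2017}, where the constraint is the network topology.

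Section~\ref{sec:example} introduces the three-dimensional example and Section~\ref{sec:prelim} collects preliminaries. Section~\ref{sec:three} shows that the example has no continuous physical realization. Section~\ref{sec:upper} contains the existence results, Section~\ref{sec:lower} the lower bound in the plane, and Section~\ref{sec:conclusion} the remaining questions.

\section{Motivating example}\label{sec:example}

Consider four fields $z_1,\dots,z_4$ on $\bbR^3$ governed by
\begin{equation}\label{eq:pde}
\begin{aligned}
\dot z_1&=-(1-2\partial_3^2)z_2-\partial_3^2r-\partial_2\partial_3^2z_4+u_1,\\
\dot z_2&=(1-2\partial_3^2)z_1-z_3,\\
\dot z_3&=z_2-r,\\
\dot z_4&=\partial_1^2r+\partial_2\partial_3^2z_1+2\partial_2^2z_4+u_2,
\end{aligned}
\end{equation}
where $r=\partial_3^2z_1+z_3-\partial_1^2z_4$. The output is $y=(z_1,z_4)$, so that $B=C^*=[e_1\ e_4]$. With $a=\omega_1^2$, $b=\omega_2$ and $c=\omega_3^2$, the state symbol is
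\begin{equation*}
A_\omega=\bbm -c^2&-1-2c&c&ac+jbc\\ 1+2c&0&-1&0\\ c&1&-1&-a\\ ac-jbc&0&-a&-a^2-2b^2\ebm.
\end{equation*}

The system is \emph{well-posed}. Indeed, with $r=-cz_1+z_3+az_4$ and $w=jbz_4$,
\begin{align}
-\Re z^*A_\omega z&=|r|^2-2\Re(c\bar z_1w)+2|w|^2\label{eq:balance}\\
&=|r+w|^2+|w-z_3|^2-|z_3|^2,\notag
\end{align}
so that $\norm{e^{A_\omega t}}\leq e^t$ for all $\omega$ and $t\geq0$.

It is \emph{reciprocal}, since $SA_\omega$ is Hermitian and $SB=C^*$ for $S=\diag(1,-1,1,1)$.

It is \emph{minimal} at every frequency. An unobservable eigenvector has $z_1=z_4=0$. By the first row of $A_\omega$, the vector $(z_2,z_3)$ is then a multiple of the real vector $(c,1+2c)$. It is also an eigenvector of the real central $2\times2$ block. This is impossible, because the characteristic polynomial $d(\lambda)=\lambda^2+\lambda+1$ of that block has no real root. Controllability follows by applying $S$.

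Finally, it is \emph{passive} at every frequency. Let $G_\omega$ be the transfer matrix and $Z_\omega=G_\omega\inv$. Eliminating $z_2$ and $z_3$ shows that $Z_\omega(\lambda)-\lambda I$ is proper with denominator $d$, and that
\begin{equation*}
d\,r=fy_1+aey_2,\quad f=1+c-c\lambda^2,\quad e=\lambda^2+1.
\end{equation*}
For $\lambda=j\xi$, the quantity \eqref{eq:balance} equals $\Re y^*u$. Hence the Hermitian part $\frac12(Z_\omega+Z_\omega^*)$ on the imaginary axis is
\begin{equation}\label{eq:Phi}
\Phi_\omega=\frac1{|d|^2}\bbm f^2&aef\\ aef&a^2e^2\ebm+\bbm0&-jbc\\ jbc&2b^2\ebm.
\end{equation}
There, $e$ and $f$ are real and $f>c(1+\xi^2)\geq c|d|$. The first diagonal entry of $\Phi_\omega$ is thus positive, and
\begin{equation*}
\det\Phi_\omega=b^2(2f^2/|d|^2-c^2)\geq0.
\end{equation*}
Since $d$ is Hurwitz, $Z_\omega-\lambda I$ is positive real, and so is $G_\omega$. The positive real lemma now gives passivity.

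The example thus has a physical realization of order four at each frequency. We will see that no continuous family of such realizations exists, however many states are added.

\section{Notation and preliminaries}\label{sec:prelim}

We work with complex systems and identify translation invariant operators with their symbols. The Laplace variable is $\lambda$, and ``the axis'' is the imaginary axis. For a rational matrix $F$, we put $F^\sim(\lambda)=F(-\bar\lambda)^*$. We write $\col$ for vertical stacking and $\lambda-A$ for $\lambda I-A$.

\subsection{Passive LTI systems}

A \emph{storage} of a triple $(A,B,C)$ is a matrix $Q\geq0$ with
\begin{equation}\label{eq:kyp}
A^*Q+QA=-L^*L,\qquad QB=C^*
\end{equation}
for some $L$. Its \emph{dissipation rank} is $\rank L$. The triple is \emph{passive} if it has a storage, and \emph{reciprocal} if its transfer matrix satisfies $G(\lambda)^*=G(\bar\lambda)$. From \eqref{eq:kyp} we obtain
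\begin{equation}\label{eq:factor}
G+G^\sim=V^\sim V,\qquad V(\lambda)=L(\lambda-A)\inv B.
\end{equation}
A minimal reciprocal triple has a unique invertible $S=S^*$ with $A^*S=SA$ and $SB=C^*$, and $S$ depends continuously on the triple. If the triple is also passive, it has a \emph{compatible} storage, that is, one with $Q=SQ\inv S$ \cite{willems1972,shali2025}.

\begin{lemma}\label{lem:bounds}
In a continuous family of minimal passive triples, every Hermitian solution $Q$ of \eqref{eq:kyp} is positive definite. Moreover, $Q$ and $Q\inv$ are locally bounded, uniformly over all solutions.
\end{lemma}
\proof
With $F=A-BC$, every solution satisfies $F^*Q+QF\leq-2C^*C$. As some solution is nonnegative, observability implies that $F$ is Hurwitz. Hence every solution dominates the observability Gramian of $(C,F)$. Multiplication by $Q\inv$ on both sides gives $FQ\inv+Q\inv F^*\leq-2BB^*$, so $Q\inv$ dominates the controllability Gramian of $(F,B)$. Both Gramians are continuous and positive definite.
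\endproof

A \emph{passive pair} is a pair $(A,B)$ with $A+A^*\leq0$. It stands for the triple $(A,B,B^*)$, which has storage $I$. A storage $Q>0$ of $(A,B,C)$ gives the \emph{normalized pair} $(Q^{1/2}AQ^{-1/2},Q^{1/2}B)$, a passive pair with the same transfer matrix.

\subsection{Continuous realizations of LTSI systems}

Let $\calP(s,m,n)$ be the class of LTSI systems $\sys$ with $n$ states and $m$ ports such that $A_\omega$ is polynomial in $\omega\in\bbR^s$, the matrices $B$ and $C$ are constant, and $(A_\omega,B,C)$ is minimal, passive and reciprocal for every $\omega$. The boundedness condition of \cite[Theorem~3]{shali2025} holds on this class, because $CS_\omega\inv Q_\omega B=B^*C^*$ is constant. Continuity of the storage is therefore the only hypothesis in question.

\begin{definition}
A \emph{continuous passive realization} of order $N$ is a continuous family of passive pairs $(\bar A_\omega,\bar B_\omega)$ on $\bbC^N$ with transfer matrices $G_\omega$. It is \emph{physical} if there is a constant signature matrix $D$ with
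\begin{equation}\label{eq:physical}
D\bar A_\omega=\bar A_\omega^*D,\qquad D\bar B_\omega=\bar B_\omega.
\end{equation}
We write $\ord\sys$ for the least order of a continuous physical realization on $\bbR^s$, and $\ord\sys=\infty$ if there is none.
\end{definition}

These realizations are well-posed, since $\norm{e^{\bar A_\omega t}}\leq1$ and $\bar B_\omega^*\bar B_\omega=CB$. Condition \eqref{eq:physical} gives the self-dual block structure of \cite[Theorem~3]{shali2025}. By minimality, $\ord\sys\geq n$. Part (a) of the next lemma is the construction of \cite{willems1972,shali2025}, with continuity tracked throughout.

\begin{lemma}\label{lem:physical}
Let $\sys\in\calP(s,m,n)$.
\begin{enumerate}
\item[(a)] If $\sys$ has a continuous storage, then $\ord\sys=n$.
\item[(b)] If $\sys$ has a continuous passive realization of order $N$, then $\ord\sys\leq2N$.
\end{enumerate}
\end{lemma}
\proof
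(a) Pass to the normalized pair $(A,B)$ and its matrix $S$, so that $SB=B$. Both $e^{At}$ and $Se^{At}S\inv=e^{A^*t}$ are contractions. By the three lines theorem, so is $Te^{At}T\inv$ for $T=|S|^{1/2}$. Since $TB=B$, the passive pair $(TAT\inv,B)$ realizes $G$. It satisfies \eqref{eq:physical} with the continuous Hermitian involution $T\inv ST\inv$ in place of $D$. The two eigenbundles of this involution are trivial because $\bbR^s$ is contractible. A continuous unitary change of basis therefore turns it into a constant signature matrix.

(b) By reciprocity, $(\bar A\oplus\bar A^*,\col(\bar B,\bar B)/\sqrt2)$ realizes $G$. It satisfies \eqref{eq:physical} for the matrix that exchanges the two summands, which a constant unitary matrix diagonalizes.
\endproof

\section{An obstruction in three dimensions}\label{sec:three}

We return to the example. By approaching the $\omega_3$-axis from two directions, we show that a continuous realization must have a zero of $f$ among its eigenvalues. These zeros escape to infinity as $\omega_3\to0$.

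\begin{theorem}\label{thm:three}
Let $\sys\in\calP(3,2,4)$ be the system \eqref{eq:pde} and let $\omega^\circ=(0,0,\tau)$ with $\tau\neq0$. For $\omega$ near $\omega^\circ$ in the plane $\omega_3=\tau$, let $(\bar A_\omega,\bar B_\omega,\bar C_\omega)$ be a realization of $G_\omega$ of some order $N$, with storage $\bar Q_\omega$. If these matrices are continuous at $\omega^\circ$, then $\bar A_{\omega^\circ}$ has an eigenvalue of modulus
\begin{equation*}
\zeta=\sqrt{1+\tau^{-2}}.
\end{equation*}
Consequently, no finite-order realization of $\sys$ with continuous symbols has a continuous storage, and $\ord\sys=\infty$.
\end{theorem}
\proof
Let $\chi_\omega(\lambda)=\det(\lambda-\bar A_\omega)$. Define $V_\omega$ by \eqref{eq:factor} for the given realization, choosing for $L$ the nonnegative square root. Then
\begin{equation*}
P_\omega=\bbm p_{1,\omega}&p_{2,\omega}\ebm=2^{-1/2}\chi_\omega d\,V_\omega Z_\omega
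\end{equation*}
is a polynomial matrix in $\lambda$ of degree at most $N+2$, with coefficients continuous at $\omega^\circ$. On the axis,
\begin{equation}\label{eq:PP}
P_\omega^*P_\omega=|\chi_\omega d|^2\Phi_\omega.
\end{equation}

First take $\omega=(\omega_1,0,\tau)$ with $\omega_1\neq0$. By \eqref{eq:Phi}, the vector $\col(ae,-f)$ lies in the kernel of $\Phi_\omega$. Hence $ae\,p_{1,\omega}=fp_{2,\omega}$ on the axis, and therefore identically in $\lambda$. Since $f(\zeta)=0$ and $ae(\zeta)\neq0$, we get $p_{1,\omega}(\zeta)=0$. Letting $\omega_1\to0$ gives
\begin{equation}\label{eq:zero}
p_{1,\omega^\circ}(\zeta)=0.
\end{equation}

Next take $\omega=(0,b,\tau)$ with $b\neq0$, and put $q_b=p_{2,\omega}/b$. By \eqref{eq:PP}, $\norm{q_b}^2=2|\chi_\omega d|^2$ on the axis. The coefficients of $q_b$ therefore stay bounded as $b\to0$. The off-diagonal entry of \eqref{eq:PP} gives the polynomial identity
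\begin{equation*}
q_b^\sim p_{1,\omega}=j\tau^2\chi_\omega^\sim\chi_\omega\,d^\sim d.
\end{equation*}
Evaluate it at $\zeta$ and let $b\to0$. The left-hand side tends to zero by \eqref{eq:zero}. As $d$ has no real root, $\chi_{\omega^\circ}$ vanishes at $\zeta$ or at $-\zeta$.

A continuous realization on $\bbR^3$ with a continuous storage would thus satisfy $\norm{\bar A_{(0,0,\tau)}}>1/|\tau|$ for all $\tau\neq0$. This contradicts continuity at the origin.
\endproof

\begin{corollary}\label{cor:all}
Let $m\geq2$ and $n\geq4$. Some $\sys\in\calP(2,m,n)$ has $\ord\sys>n$. For every $s\geq3$, some $\sys\in\calP(s,m,n)$ has $\ord\sys=\infty$.
\end{corollary}
\proof
If $n>4$, attach a lossless ladder to \eqref{eq:pde}: add $-z_5$ to $\dot z_1$, and put $\dot z_5=z_1-z_6$ and $\dot z_i=z_{i-1}-z_{i+1}$ for $6\leq i\leq n$, with $z_{n+1}=0$. This adds a real lossless positive real function to the first diagonal entry of $Z_\omega$. Positive realness, reciprocity and $\Phi_\omega$ are unchanged.

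The ladder has imaginary eigenvalues, which differ from the roots of $d$. An unobservable eigenvector is thus supported either on $(z_2,z_3)$, which we have excluded, or on the ladder. In the latter case, the first state equation gives $z_5=0$, and then all entries vanish. Extending $S$ by alternating signs gives controllability. The proof of Theorem~\ref{thm:three} applies after multiplying $P_\omega$ by the characteristic polynomial of the ladder, which is nonzero at $\pm\zeta$. Further ports and space variables can be left unused. This proves the second claim.

For the first, freeze $\omega_3=\tau$ with $\tau\neq0$ so small that $\zeta>\norm{A_{(0,0,\tau)}}$. A realization of order $n$ is pointwise similar to the given one, so it cannot have the required eigenvalue.
\endproof

\begin{remark}
Theorem~\ref{thm:three} also excludes passive realizations whose symbols are continuous on $\bbR^3\setminus\{0\}$ and bounded near the origin. Allowing Riesz transforms or the Helmholtz projection in the model therefore does not help.
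\end{remark}

\section{Existence of continuous physical realizations}\label{sec:upper}

The example is as small as possible in all three parameters. Together with Corollary~\ref{cor:all}, the next theorem determines the classes $\calP(s,m,n)$ on which $\ord\sys$ is always finite, and those on which it always equals $n$.

\begin{theorem}\label{thm:upper}
Let $\sys\in\calP(s,m,n)$.
\begin{enumerate}
\item[(a)] If $s=1$, $m=1$ or $n\leq3$, then $\ord\sys=n$.
\item[(b)] If $s=2$, then $\ord\sys\leq(24m+8)n$.
\end{enumerate}
\end{theorem}

To prove (b), we first find a storage with only finitely many discontinuities. At each of them, we embed all limiting realizations in a single larger one, which we then continue to nearby frequencies.

\subsection{Rational storages}

Let $\bbK$ be either $\bbC$ or $\bbC(\omega_1,\dots,\omega_s)$, with the conjugation that fixes each $\omega_i$. In both fields, $v^*v=0$ implies $v=0$. For a controllable pair $(A,B)$ over $\bbK$, the controller form \cite{kailath1980} provides integers $\kappa_1,\dots,\kappa_m\geq0$ with sum $n$, and matrices $X$ and $U$ over $\bbK[\lambda]$, such that
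\begin{equation}\label{eq:XU}
\lambda X=AX+BU,\qquad\det U\neq0.
\end{equation}
Column $i$ of $X$ has degree less than $\kappa_i$, and column $i$ of $U$ has degree $\kappa_i$. The $n$ coefficient vectors of the columns of $X$ form a basis of $\bbK^n$. The $n+m$ coefficient vectors of the columns of $\col(X,U)$ form a basis of $\bbK^{n+m}$. Put
\begin{equation*}
\Pi=U^\sim CX+X^\sim C^*U.
\end{equation*}
We need the classical correspondence between storages and spectral factors over both fields.

\begin{lemma}\label{lem:correspondence}
If $Q=Q^*$ and $L$ satisfy \eqref{eq:kyp}, then $\Pi=(LX)^\sim LX$. Conversely, if $\Pi=P^\sim P$ with $P$ polynomial, then $P=LX$ for a unique $L$ over $\bbK$, and \eqref{eq:kyp} has a unique Hermitian solution $Q$ over $\bbK$ for this $L$.
\end{lemma}
\proof
The first claim follows from \eqref{eq:XU}. For the second, $\deg\Pi_{ii}<2\kappa_i$ forces column $i$ of $P$ to have degree less than $\kappa_i$, so $P=LX$. The polynomial matrix
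\begin{equation*}
U^\sim(\mu)CX(\lambda)+X^\sim(\mu)C^*U(\lambda)-P^\sim(\mu)P(\lambda)
\end{equation*}
vanishes for $\mu=\lambda$. Entry $(i,l)$ of its quotient by $\lambda-\mu$ has degree less than $\kappa_i$ in $\mu$ and less than $\kappa_l$ in $\lambda$. The quotient thus equals $X^\sim(\mu)QX(\lambda)$ for a unique $Q$, which is Hermitian by symmetry. Substituting \eqref{eq:XU} and comparing coefficients shows that this identity is equivalent to \eqref{eq:kyp}.
\endproof

The next lemma combines rational sums of squares, as in \cite{pillai2002}, with a matrix Cassels--Pfister argument, for which see \cite{tignol1996,hanselka2017}. We include the proof of the version we need.

\begin{lemma}\label{lem:rational}
Every $\sys\in\calP(s,m,n)$ has a matrix $Q_\omega$, rational in $\omega$, that is a storage of dissipation rank at most $2^sm$ wherever it is defined. It is defined everywhere if $s=1$, and outside a finite set if $s=2$.
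\end{lemma}
\proof
Take $\bbK=\bbC(\omega)$. By Lemma~\ref{lem:correspondence}, $\Pi(j\xi)\geq0$ for generic real $(\omega,\xi)$. Diagonalize this matrix by congruence over $\bbC(\omega,\xi)$. By Pfister's theorem \cite{pfister1967}, a nonnegative real rational function of $s+1$ variables is a sum of $2^{s+1}$ squares of real rational functions, hence of $2^s$ Hermitian squares. Thus $\Pi=W^\sim W$ with $W\in\bbK(\lambda)^{k\times m}$ and $k=2^sm$.

We now remove the denominators in $\lambda$. A \emph{lattice} is a finitely generated $\bbK[\lambda]$-submodule that spans $\bbK(\lambda)^k$. The dual $M^\#$ of a lattice $M$ consists of all $v$ such that $w^\sim v$ is polynomial for every $w\in M$. Duality is an involution that exchanges sums and intersections, and $\Lambda_0=\bbK[\lambda]^k$ is self-dual. Let $g$ be a common denominator of $W$, and put
\begin{equation*}
M=W\bbK[\lambda]^m+g^\sim\Lambda_0,\qquad\Lambda=M+(\Lambda_0\cap M^\#).
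\end{equation*}
Since $M\subset M^\#$, the modular law gives
\begin{equation*}
\Lambda^\#=M^\#\cap(\Lambda_0+M)=\Lambda.
\end{equation*}
By column reduction \cite{kailath1980}, $\Lambda$ has a basis matrix
\begin{equation*}
E=(E_\infty+O(\lambda\inv))\diag(\lambda^{\delta_1},\dots,\lambda^{\delta_k})
\end{equation*}
with $E_\infty$ invertible and integers $\delta_i$. Self-duality means that $E^\sim E$ is a unimodular polynomial matrix. Its diagonal entries have degrees $2\delta_i$ and its determinant has degree $2\sum_i\delta_i$. Hence all $\delta_i=0$ and $E^\sim E=E_\infty^*E_\infty$. Now $W=EY$ with $Y$ polynomial, and $P=E_\infty Y$ satisfies $P^\sim P=\Pi$.

Lemma~\ref{lem:correspondence} gives rational $Q$ and $L$ satisfying \eqref{eq:kyp}, where $L$ has $k$ rows. By continuity and Lemma~\ref{lem:bounds}, $Q_\omega$ is a storage of dissipation rank at most $k$ wherever it is defined, and it is bounded on bounded sets. Write the real or imaginary part of an entry as a quotient of coprime real polynomials. By boundedness, each real zero of the denominator is a zero of the numerator. Coprime polynomials have no common zeros in one variable, and finitely many in two.
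\endproof

In every dimension, this lemma yields a passive realization with symbols defined almost everywhere. The obstruction in Theorem~\ref{thm:three} thus concerns continuity alone.

\subsection{A common dilation}

A passive pair $(A^\circ,B^\circ)$ \emph{dilates} $(A',B')$ if, in some orthonormal basis,
\begin{equation}\label{eq:dilation}
A^\circ=\bbm *&*&*\\0&A'&*\\0&0&*\ebm,\qquad B^\circ=\bbm0\\B'\\0\ebm.
\end{equation}
The two pairs then have the same transfer matrix. The following construction uses the shift model of a dissipative operator \cite{nagy1970}. It resembles the frame space of stochastic realization theory \cite{lindquist2015}.

\begin{lemma}\label{lem:dilation}
For every minimal passive triple of order $n$ and every $k\geq1$, there is a single passive pair of order $(k+1)n$ that dilates the normalized pairs of all storages of dissipation rank at most $k$.
\end{lemma}
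\proof
The polynomial matrix $\Pi$ is nonnegative on the axis. By spectral factorization \cite{youla1961}, $\Pi=P_0^\sim P_0$ for an $r\times m$ polynomial matrix $P_0$ of rank $r$ throughout the open right half-plane. Write $P_0=L_0X$ and let $Q_0>0$ be the corresponding storage. If $r=0$, the storage is unique. If $r>k$, there is no storage to consider. Since pairs can be padded with zero blocks, we may assume $1\leq r\leq k$ and need only bound the order.

Fix a nonzero $r\times r$ minor of $P_0$. Its degree is at most $n$. Let $\delta$ be the product of its linear factors with roots in the open left half-plane, and let $\bar\delta$ have the conjugate coefficients. Let $\calK\subset L_2([0,\infty),\bbC^k)$ be the solution space of $\bar\delta(d/dt)h=0$, so that $\dim\calK\leq kn$. On $\calK$, put $Th=\dot h$ and $Eh=h(0)$. Then $T+T^*=-E^*E$. With the inclusion $\iota=\col(I_r,0)$ of $\bbC^r$ in $\bbC^k$, consider
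\begin{equation}\label{eq:universal}
\dot x=Ax+Bu,\qquad\dot z=T^*z+E^*\iota L_0x
\end{equation}
on $\bbC^n\oplus\calK$, with squared norm $x^*Q_0x+\norm z^2$. For $u=0$, the derivative of this squared norm is $-\norm{Ez-\iota L_0x}^2$. Thus \eqref{eq:universal} defines a passive pair.

Let $Q$ satisfy \eqref{eq:kyp} with $L\in\bbC^{k\times n}$. On the axis, $LX$ and $P_0$ have the same Gram matrix. Hence $LX=\Theta P_0$ for a rational $\Theta$ with $\Theta^\sim\Theta=I$. By Cramer's rule, every nonzero $r\times r$ minor of $P_0$ is a denominator of $\Theta$, so $\Theta$ has no pole in the open right half-plane. Being bounded on the axis, it has none there or at infinity. Therefore $\Theta$ is inner and $\delta\Theta$ is polynomial.

Multiplying $L$ by a unitary matrix, we arrange $\Theta(\infty)=-\iota$. A minimal realization of the inner function $\Theta$ with observability Gramian $I$ then has the form \cite{zhou1996}
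\begin{equation*}
\Theta=-\iota+H(\lambda-F)\inv H^*\iota,\qquad F+F^*=-H^*H,
\end{equation*}
and $\delta(F)=0$. The map $(Jv)(t)=He^{F^*t}v$ is an isometry into $\calK$, with $TJ=JF^*$ and $EJ=H$. Along \eqref{eq:universal}, the vector $v=J^*z$ therefore satisfies
\begin{equation*}
\dot v=Fv+H^*\iota L_0x.
\end{equation*}
On trajectories from rest, $LX=\Theta P_0$ gives $Hv-\iota L_0x=Lx$, and so
\begin{equation*}
\tfrac d{dt}\norm v^2=\norm{L_0x}^2-\norm{Lx}^2=\tfrac d{dt}\,x^*(Q-Q_0)x.
\end{equation*}

Let $\calN=\{0\}\oplus\ker J^*$, and let $\calM$ be the sum of $\calN$ and the reachable subspace of \eqref{eq:universal}. Both spaces are invariant, and the input operator maps into $\calM\ominus\calN$. For $(x,z)\in\calM$, the last identity shows that
\begin{equation*}
\dist((x,z),\calN)^2=x^*Q_0x+\norm{J^*z}^2=x^*Qx.
\end{equation*}
Hence $(x,z)\mapsto Q^{1/2}x$ is isometric on $\calM\ominus\calN$. It is onto by controllability, and it carries the compression of \eqref{eq:universal} to the normalized pair of $Q$. The decomposition $\calN\oplus(\calM\ominus\calN)\oplus\calM^\perp$ gives \eqref{eq:dilation}.
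\endproof

Dilations persist under perturbation, even when the dissipation is singular.

\begin{lemma}\label{lem:perturb}
Let $(A^\circ,B^\circ)$ dilate $(A',B')$. Every passive pair $(A'',B'')$ of the same size as $(A',B')$ has a passive dilation that depends continuously on $(A'',B'')$ and lies within $K(\varepsilon+\sqrt\varepsilon)$ of $(A^\circ,B^\circ)$. Here $\varepsilon=\norm{A''-A'}+\norm{B''-B'}$, and $K$ depends only on $\norm{A^\circ}$.
\end{lemma}
\proof
Write $-A^\circ-A^{\circ*}=Y^*Y$, with a square matrix $Y=[Y_1\ Y_2\ Y_3]$ partitioned as in \eqref{eq:dilation}. For $i<l$, block $(i,l)$ of $A^\circ$ is $-Y_i^*Y_l$. Moreover, $Y_2=W(-A'-A'^*)^{1/2}$ for an isometry $W$. Replace $(A',B')$ by $(A'',B'')$, and replace $Y_2$ by $W(-A''-A''^*)^{1/2}$ in the blocks above the diagonal. The new state matrix plus its adjoint equals $-Y^*Y$ for the new $Y$, so the pair is passive. The estimate follows from $\norm{R_1^{1/2}-R_2^{1/2}}\leq\norm{R_1-R_2}^{1/2}$ for $R_1,R_2\geq0$.
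\endproof

\subsection{Proof of Theorem~\ref{thm:upper}}

\proof
(a) By Lemma~\ref{lem:physical}, it suffices to find a continuous storage. Lemma~\ref{lem:rational} does this for $s=1$. In the other cases, $\rank B=1$ or $\rank B\geq n-1$.

If $\rank B=1$, we may assume $m=1$, because $\ker B=\ker C^*$. Take $U=\det(\lambda-A_\omega)$ and $X=(\lambda-A_\omega)\inv BU$, which are continuous in $\omega$. Up to a phase, the scalar $\Pi_\omega$ has exactly one factor $LX$ that is either identically zero or free of zeros in the open right half-plane. Let $Q_\omega$ be its storage. This property of the factor passes to limits by Hurwitz's theorem. Lemmas~\ref{lem:bounds} and~\ref{lem:correspondence} then show that $Q_\omega$ is locally bounded with closed graph, hence continuous.

If $\rank B\geq n-1$, choose a compatible storage at each $\omega$. The constant decomposition $\bbC^n=\im B\oplus\ker C$ is orthogonal for both forms $Q_\omega$ and $S_\omega$, and they agree on $\im B$. The other summand has dimension at most one. There, compatibility forces the entry of $Q_\omega$ to be the modulus of the entry of $S_\omega$. Thus $Q_\omega$ is continuous.

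(b) We first describe how to glue realizations. Let finitely many open sets $\Omega_i$ cover an open set $\Omega$, and let $(A^i,B^i)$ be a continuous passive realization on $\Omega_i$. Choose continuous $\phi_i,\psi_i:\Omega\to[0,1]$, with relative supports in $\Omega_i$, such that $\sum_i\phi_i^2=1$ and $\psi_i=1$ wherever $\phi_i\neq0$. Extend $(A^i,B^i)$ to $\Omega$ by taking its convex combination, with weights $\psi_i$ and $1-\psi_i$, with a fixed passive \emph{default} pair. Then
\begin{equation}\label{eq:glue}
\Big(\bigoplus\nolimits_iA^i,\ \col(\phi_iB^i)\Big)
\end{equation}
is a continuous passive realization on $\Omega$, since its transfer matrix is $\sum_i\phi_i^2G=G$.

Let $\sigma_\omega$ be the normalized pair of the storage in Lemma~\ref{lem:rational}. It is continuous outside a finite set. Place one exceptional point at the origin, and let $\Omega$ be a punctured disc around it that contains no other. Let $\calR$ be the set of cluster values of $\sigma_\omega$ as $\omega\to0$. By Lemma~\ref{lem:bounds}, $\dist(\sigma_\omega,\calR)\to0$, and each element of $\calR$ is the normalized pair of a storage at $\omega=0$ with dissipation rank at most $4m$. Lemma~\ref{lem:dilation} gives one pair $(A^\circ,B^\circ)$ of order $(4m+1)n$ that dilates all of them.

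The open sets
\begin{equation*}
\{\omega\in\Omega:\norm{\sigma_\omega-\sigma}<\dist(\sigma_\omega,\calR)+|\omega|\},\quad\sigma\in\calR,
\end{equation*}
cover $\Omega$. On each of them, Lemma~\ref{lem:perturb} gives a continuous passive realization within $\varepsilon(\omega)$ of $(A^\circ,B^\circ)$. Here $\varepsilon$ does not depend on $\sigma$, and $\varepsilon(\omega)\to0$ as $\omega\to0$.

This cover has a refinement that consists of three families of pairwise disjoint open sets. Indeed, take a locally finite triangulation of $\Omega$ whose vertex stars refine the cover. In its barycentric subdivision, group the open stars of the barycentres by the dimension of the original simplex. The unions of the three families are open sets $\Omega_1,\Omega_2,\Omega_3$. Each carries a continuous passive realization within $\varepsilon(\omega)$ of $(A^\circ,B^\circ)$.

Glue these with default $(A^\circ,B^\circ)$. With $\phi=\col(\phi_1,\phi_2,\phi_3)$, the pair \eqref{eq:glue} equals
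\begin{equation*}
(I_3\otimes A^\circ,\ \phi(\omega)\otimes B^\circ)+O(\varepsilon(\omega)).
\end{equation*}
Let $O_\omega$ be the reflection of $\bbR^3$ in $(\phi(\omega)+e_1)^\perp$. It is continuous on $\Omega$ because $\phi_1\geq0$, and $O_\omega\phi(\omega)=-e_1$. After the unitary transformation $O_\omega\otimes I$, the glued pair converges to $(I_3\otimes A^\circ,-e_1\otimes B^\circ)$ as $\omega\to0$. It thus extends to a continuous passive realization of order $3(4m+1)n$ on the full disc.

Do this on disjoint discs around all exceptional points, and regard the result as one realization on their union. Gluing it to $\sigma_\omega$, with zero defaults, gives order $(12m+4)n$ on $\bbR^2$. Lemma~\ref{lem:physical}(b) completes the proof.
\endproof

\section{A superlinear lower bound in two dimensions}\label{sec:lower}

We now show that the factor multiplying $n$ in Theorem~\ref{thm:upper}(b) must grow with $m$. Each ray into the origin will force the realization at the origin to reproduce a prescribed list of unit vectors, one at each of many widely separated time scales. The bound then follows by counting parameters over intervals of scales of every dyadic length.

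\begin{theorem}\label{thm:lower}
Let $t\geq0$ be an integer, let $p$ be a positive multiple of $2^t$, and put
\begin{equation*}
m=2^{t+1}+4,\qquad n=4p+3\cdot2^t+6.
\end{equation*}
There is a system in $\calP(2,m,n)$ for which every continuous passive realization, physical or not, has order at least
\begin{equation*}
\frac{p(t+1)}4\geq\frac{n\log_2m}{156}.
\end{equation*}
\end{theorem}
\proof
The last inequality follows from $n\leq13p$ and $\log_2m\leq3(t+1)$. Put $k=2^t+1$. We construct a system $\sys_R$ for each integer $R\geq2$ and show that one of them has the stated property.

\emph{Step 1: a passive system.} Let $\gamma_i=R^{-i^2}$ and
\begin{equation*}
f(\lambda)=\sum_{i=0}^p\gamma_i(-\lambda^2)^i,\qquad e(\lambda)=(\lambda+1)^{2p+1}.
\end{equation*}
Let $(A_0,B_0)$ be the companion pair with
\begin{equation*}
X_0(\lambda)=(\lambda-A_0)\inv B_0=\col(1,\lambda,\dots,\lambda^{2p})/e(\lambda).
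\end{equation*}
Choose the row $L_0$ with $L_0X_0=f/e$, solve $A_0^*Q_0+Q_0A_0=-L_0^*L_0$, and put $C_0=B_0^*Q_0$. Then $g=C_0X_0$ satisfies $g+g^\sim=f^2/(ee^\sim)$. The value $f(-1)$ is an alternating sum of strictly decreasing positive terms, so it is nonzero. Hence $g$ has a pole of order $2p+1$, and $(A_0,B_0,C_0)$ is minimal.

Consider lists $h=(h_0,\dots,h_p)$ of unit vectors in $\bbC^k$, and choose a finite $1/R$-net $h^1,\dots,h^J$ of them, with $J\geq2$. Define constant matrices $H^\nu$ by
\begin{equation*}
H^\nu X_0(\lambda)=\frac1{e(\lambda)}\sum_{i=0}^p\gamma_i(-\lambda^2)^ih_i^\nu.
\end{equation*}
Put $\varepsilon_\nu=\prod_{l\neq\nu}(\omega_2-l\omega_1)^2$, where $1\leq l\leq J$, and
\begin{equation*}
H=\sum_\nu\varepsilon_\nu H^\nu,\qquad\rho=\sum_\nu\varepsilon_\nu,\qquad\alpha=\rho^2/2.
\end{equation*}
On the ray $\omega_2=\nu\omega_1>0$, we have $\rho>0$ and $H=\rho H^\nu$. Consider
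\begin{equation}\label{eq:probe}
\begin{aligned}
\dot x&=A_0x+B_0u_1,&y_1&=C_0x,\\
\dot q&=-Hx-\alpha q+u_2,&y_2&=q,
\end{aligned}
\end{equation}
with $q\in\bbC^k$. This system is minimal for every $\omega$, as $q$ is directly actuated and measured. With $\beta=\lambda+\alpha$, its transfer matrix $G$ satisfies
\begin{equation}\label{eq:popov}
G+G^*=\bbm|f/e|^2&-(HX_0/\beta)^*\\-HX_0/\beta&(\rho^2/|\beta|^2)I\ebm
\end{equation}
on the axis. This matrix is nonnegative because $\norm{HX_0}\leq\rho|f/e|$ there. For $\omega\neq0$ the system is stable, and for $\omega=0$ we have $G=g\oplus\lambda\inv I$. It is thus passive for every $\omega$.

\emph{Step 2: reciprocity.} Denote \eqref{eq:probe} by $(A,B,C)$ and define $\sys_R$ by
\begin{align*}
\dot x_1&=Ax_1+B(u_++w)/\sqrt2,\\
\dot x_2&=A^*x_2+C^*(u_+-w)/\sqrt2,\\
\dot w&=-(Cx_1-B^*x_2)/\sqrt2+u_-,
\end{align*}
with outputs $y_+=(Cx_1+B^*x_2)/\sqrt2$ and $y_-=w$. It has $n$ states and $m$ ports. A storage $Q$ of \eqref{eq:probe} gives the storage $Q\oplus Q\inv\oplus I$. Reciprocity holds with the matrix $S$ that exchanges $x_1$ and $x_2$ and fixes $w$. An unobservable eigenvector has $w=0$ and $Cx_1=B^*x_2=0$, so it vanishes. Controllability follows by applying $S$. Hence $\sys_R\in\calP(2,m,n)$.

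A continuous passive realization $(F,[E_+\ E_-])$ of $\sys_R$ yields one of \eqref{eq:probe} of the same order. Indeed, comparing Markov parameters gives $E_-^*E_-=I$, $E_-^*E_+=0$ and $E_-^*FE_-=0$. Dissipativity then gives $(F+F^*)E_-=0$. Let $P=I-E_-E_-^*$, and let $z$ be the projection of the state by $P$. Then
\begin{gather*}
\dot z=PFPz+E_+u_++FE_-w,\\
y_+=E_+^*z,\qquad u_--\dot w=(FE_-)^*z.
\end{gather*}
In $\sys_R$, start from rest and choose the inputs so that $u_+=w=u/\sqrt2$, where $u$ is smooth with $u(0)=0$. Then $x_2=0$, and $(y_++u_--\dot w)/\sqrt2=Cx_1$ is the response of \eqref{eq:probe} to $u$. Therefore the passive pair $(PFP,(E_++FE_-)/\sqrt2)$ realizes $G$.

Since realizations can be padded, it remains to prove the following: if \eqref{eq:probe} has a continuous passive realization of the same order $N$ for every $R$, then $4N\geq p(t+1)$.

\emph{Step 3: limits along the rays.} Fix $R$, and let $(\bar A,[\bar B_1\ \bar B_2])$ be such a realization. Put $\bar L=(-\bar A-\bar A^*)^{1/2}$ and $V_i=\bar L(\lambda-\bar A)\inv\bar B_i$. Since $G_{22}=\beta\inv I$, we have $\bar B_2^*\bar B_2=I$ and $\bar B_2^*(\bar A+\alpha)^l\bar B_2=0$ for $l\geq1$. In particular, $\norm{\bar L\bar B_2}=\rho$. The matrices $Y=(\bar A+\alpha)\bar B_2$ and $Y'=(\bar A^*+\alpha)\bar B_2$ satisfy
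\begin{equation*}
Y'^*Y=0,\qquad Y+Y'=\rho^2\bar B_2-\bar L^2\bar B_2.
\end{equation*}
Hence $\norm Y\leq\norm{Y+Y'}=O(\rho)$ as $\omega\to0$. Moreover,
\begin{equation*}
\beta V_2/\rho=\bar L\bar B_2/\rho+\bar L(\lambda-\bar A)\inv Y/\rho.
\end{equation*}
Along a suitable sequence $\omega\to0$ on ray $\nu$, this converges to a function
\begin{equation}\label{eq:Theta}
\Theta_\nu(\lambda)=D_\nu+L^\circ(\lambda-A^\circ)\inv Y_\nu.
\end{equation}
Here $A^\circ$ and $L^\circ$ are the values of $\bar A$ and $\bar L$ at the origin, so they do not depend on $\nu$. Let $v$ be the value of $V_1e/f$ at the origin. At every $\lambda=j\xi\neq0$ outside the spectrum of $A^\circ$, we have $\bar\beta/\beta\to-1$. There, \eqref{eq:factor} and \eqref{eq:popov} give
\begin{equation}\label{eq:limit}
\norm v=1,\quad\Theta_\nu^*\Theta_\nu=I,\quad\Theta_\nu^*v=\frac{\sum_i\gamma_i\xi^{2i}h_i^\nu}{\sum_i\gamma_i\xi^{2i}}.
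\end{equation}

\emph{Step 4: separation of time scales.} For $i=0,\dots,p$, choose $\tau_i\in[i-\frac14,i+\frac14]$ at distance at least $1/(4N+4)$ from $\log_R|a|$ for every nonzero eigenvalue $a$ of $A^\circ$. This is possible because the excluded intervals have total length less than $\frac12$. Put $\xi_i=R^{\tau_i}$. Since
\begin{equation*}
\gamma_l\xi_i^{2l}=R^{\tau_i^2-(\tau_i-l)^2},
\end{equation*}
the weight with $l=i$ exceeds every other weight by a factor of at least $R^{1/2}$. At $\xi=\xi_i$, the last expression in \eqref{eq:limit} is therefore $h_i^\nu+O(R^{-1/2})$, uniformly in $\nu$.

For $i=1,\dots,p$, take the spectral subspace of $A^\circ$ for the annulus $\xi_{i-1}<|\lambda|<\xi_i$, and let $\calV_i^R$ be its image under $L^\circ$. Pass to a sequence $R\to\infty$ along which each $\calV_i^R$ has constant dimension $\mu_i$ and converges to a subspace $\calV_i\subset\bbC^N$, and each $v(j\xi_i)$ converges to a unit vector $v_i$. Then
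\begin{equation}\label{eq:budget}
\mu_1+\dots+\mu_p\leq N.
\end{equation}

Now fix an arbitrary list $h$ and choose $\nu=\nu(R)$ with $h^\nu\to h$. We claim that, along a further subsequence, each $\Theta_\nu(\xi_i\lambda)$ converges uniformly on $|\lambda|=1$ to a constant isometry $T_i:\bbC^k\to\bbC^N$. Write this function as $M_R/\chi_R$, where $M_R$ is a polynomial matrix of degree at most $N$ and
\begin{equation*}
\chi_R(\lambda)=\prod_{|a|<\xi_i}(\lambda-a/\xi_i)\prod_{|a|>\xi_i}(1-\xi_i\lambda/a).
\end{equation*}
The products run over the eigenvalues of $A^\circ$, with multiplicity. By the choice of $\xi_i$, a subsequence of $\chi_R$ converges to a monomial $\lambda^l$. On the axis, $M_R^*M_R=|\chi_R|^2I$. A further subsequence of $M_R$ thus converges to a polynomial matrix $M$ with $M^*M=|\lambda|^{2l}I$ on the axis. Its behaviour at zero and at infinity forces $M=\lambda^lT_i$ with $T_i^*T_i=I$. This proves the claim.

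From \eqref{eq:limit} we get $T_i^*v_i=h_i$. Both vectors have norm one, so $v_i=T_ih_i$.

Consider next the difference between the means of $\Theta_\nu$ over the circles of radii $\xi_i$ and $\xi_{i-1}$. By \eqref{eq:Theta}, it equals
\begin{equation*}
L^\circ\Big(\frac1{2\pi j}\oint(\lambda-A^\circ)\inv\frac{d\lambda}\lambda\Big)Y_\nu,
\end{equation*}
where the integral is over the boundary of the annulus. Its image lies in $\calV_i^R$. In the limit, $\im(T_i-T_{i-1})\subset\calV_i$.

The isometries $T_i$ and $T_{i-1}$ thus have the same component in $\calV_i^\perp$, and their components in $\calV_i$ have the same Gram matrix. Hence $T_i=U_iT_{i-1}$ for a unitary $U_i$ that is the identity on $\calV_i^\perp$. It follows that
\begin{equation}\label{eq:gram}
h_l^*h_i=v_l^*U_lU_{l-1}\cdots U_{i+1}v_i,\qquad i<l.
\end{equation}
The matrices $U_i$ depend on $h$, but $v_i$ and $\calV_i$ do not.

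\emph{Step 5: counting parameters.} Let $\ell\in\{1,2,4,\dots,2^t\}$ and consider $h_i,\dots,h_{i+\ell}$. As $\ell+1\leq k$, their pairwise inner products fill a set with nonempty interior in a real space of dimension $\ell(\ell+1)$. By \eqref{eq:gram}, this set lies in a smooth image of the product of the unitary groups of $\calV_{i+1},\dots,\calV_{i+\ell}$. Therefore
\begin{equation*}
\mu_{i+1}^2+\dots+\mu_{i+\ell}^2\geq\ell^2.
\end{equation*}
This remains true when each term is truncated at $\ell^2$. Divide by $\ell$ and add over $i=0,\ell,\dots,p-\ell$ to obtain
\begin{equation*}
\sum_{i=1}^p\min(\mu_i^2/\ell,\ell)\geq p.
\end{equation*}
For any $\mu\geq0$, the sum of $\min(\mu^2/\ell,\ell)$ over all powers of two $\ell$ is at most $4\mu$, since the ranges $\ell\leq\mu$ and $\ell>\mu$ each contribute at most $2\mu$. Adding over the $t+1$ values of $\ell$ and using \eqref{eq:budget} gives $p(t+1)\leq4N$.
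\endproof

\begin{remark}
For $p=2^t$, the theorem gives planar systems with $\ord\sys=\Omega(n\log n)$. The bound is of asymptotic interest, and we have not optimized its constant. Its proof uses continuity at the origin only, so a single frequency accounts for the whole lower bound.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

We studied passive reciprocal LTSI systems with a polynomial state symbol and constant input and output matrices that are minimal at every frequency. For this class, a physical realization with continuous symbols is guaranteed exactly when $s\leq2$, $m=1$ or $n\leq3$. One of the original order is guaranteed exactly when $s=1$, $m=1$ or $n\leq3$. Within the framework of continuous symbols, the storage assumption of \cite[Theorem~3]{shali2025} can thus be dropped on the line, traded for additional states in the plane, and neither dropped nor traded in three dimensions.

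Two questions remain. In the plane, we have not closed the gap between the lower bound $\Omega(n\log m)$ and the upper bound $O(mn)$. In addition, Theorem~\ref{thm:upper} uses minimality at every frequency, and we do not know whether its planar bound extends to systems that are minimal only on a dense set.

\end{document}
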